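# Multi-sensor State Estimation over Lossy Channels using Finite Packets and No Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors take partial measurements of an unstable linear Gaussian plant. They send packets of fixed bit length over independent i.i.d. erasure channels and receive no acknowledgments. We ask when some causal coding scheme, possibly using a shared random seed, keeps the mean-square estimation error bounded. Our first two results assume that all channels are lossy and that no eigenvalue lies on the unit circle. If the unstable eigenvalues share one magnitude and the packets meet a mild length condition, we give a necessary and sufficient condition, with a trivial gap, for arbitrary sensors and Jordan structure. If there are several magnitudes and each sensor can detect the plant, we determine the admissible packet lengths up to an explicit additive number of bits per magnitude. Finally, we reduce the validity of linear information inequalities, recently shown to be undecidable, to the general problem. The reduction uses two unstable eigenvalues, one integrator, noise-free sensors and one lossless channel.

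**Keywords:** Networked state estimation, Sensor fusion, Packet loss, Data-rate theorem, Undecidability.

## 1 Introduction

We consider a plant that is watched by several sensors. Each sensor sees part of the state and reports to a central estimator through its own unreliable channel. It never learns which of its packets arrived. The basic design question is how long the packets, and how reliable the channels, must be for the estimation error to stay bounded.

For packets that carry real numbers, the study of this question goes back to [1], and the benefit of processing at the sensor was shown in [2,3]. Sui, Marelli, Sun and Fu [4] proposed random linear coding for the multi-sensor problem, with the aim of trading communication load against channel reliability. They found that, for long coding periods, the stability condition no longer depends on the packet dimension. To see the tradeoff, the load must be counted in bits.

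Bit-rate conditions are known for lossless channels, with one sensor [5,6] or several [7,8], and have been studied for lossy channels with acknowledgments [9]. Without acknowledgments, Sahai and Mitter [10] related the estimation of a scalar process to anytime capacity. For one sensor and a scalar plant, the threshold for long packets follows in substance from their work and the delay bounds in [11,12]. Vector plants lead to a rate region with one reliability per eigenvalue [13], and sufficient conditions for one sensor appear in [14]. We know of no matching necessary and sufficient conditions for several sensors.

This paper makes three contributions. The first two assume lossy channels and no eigenvalue on the unit circle.

1. For plants with one unstable magnitude, and packets meeting the length condition (7), a cut-set condition is necessary and sufficient, up to the case of equality (Theorem 9).
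2. For several magnitudes and individually detectable sensors, the admissible packet lengths form an explicit Minkowski sum, up to an additive term (Theorem 10).
3. The validity of linear information inequalities reduces to the general problem, in which a lossless channel and an integrator are allowed. By the preprints [15,16], that problem is therefore undecidable (Theorem 12). Earlier work on computability in remote estimation [17] concerns zero-error capacity.

Our tools have the following origins. The coder combines the coded measurements of [4] with Toeplitz codes [14] and sequential binning [18]. The analysis in [18] uses one Chernoff parameter along a whole error event, and can fall short of the block exponents. We let the parameter decrease as more sensors join the event, and this reaches the cut-set bound. The converse starts from Pinsker's genie argument [11,12] and adds a proof that late packets bring negligible information. Theorem 10 uses the entropy argument of priority encoding [19]. The link between index coding and information inequalities appears in [20], and we borrow a covering argument from [21].

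Section 2 states the problem and Section 3 describes the coder and estimator. Section 4 contains the three theorems. Section 5 compares finite and real-valued packets, Section 6 gives an example, and Section 7 concludes. The longer proofs are in the Appendix.

**Notation 1.** Logarithms are in base 2. We write $\mathbb H$ for entropy, $\mathbb I$ for mutual information, and $\pi_U$ for the orthogonal projection onto $U$. Inequalities and minima of vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

## 2 Problem statement

The plant and the sensors $i=1,\dots,I$ are

$$x_{t+1}=Ax_t+w_t,\qquad y^i_t=C^ix_t+v^i_t,\qquad x_t\in\mathbb R^n. \tag{1}$$

The initial state $x_0$ is Gaussian. The noises $w_t\sim\mathcal N(0,Q)$ and $v_t^i\sim\mathcal N(0,\Sigma^i)$ are white, with $Q>0$ and $\Sigma^i\ge0$. The plant is detectable from all the sensors together.

At time $t$, sensor $i$ sends a packet $z^i_t$ of $B_i\ge1$ bits. It may be any measurable function of $y_0^i,\dots,y_t^i$ and of a random seed shared by all parties. The packet arrives if $\gamma^i_t=1$, which has probability $p_i=1-q_i>0$. The seed, the initial state, the noises and the variables $\gamma_t^i$ are mutually independent. The estimate $\hat x_t$ is a function of the seed and of $(\gamma^i_s,\gamma^i_sz^i_s)$ for all $i$ and $s\le t$.

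**Definition 2.** The network is *estimable* if some coders and estimator achieve $\sup_t\mathbb E\|x_t-\hat x_t\|^2<\infty$.

Let $\rho_1>\dots>\rho_J>1$, with $J\ge1$, be the magnitudes of the unstable eigenvalues. Choose coordinates in which $A=\mathrm{diag}(A_1,\dots,A_J,A_0)$, where the eigenvalues of $A_j$ have magnitude $\rho_j$ and those of $A_0$ have magnitude at most one. We call the coordinate subspace $\mathcal X_j$ of $A_j$ the $j$-th *layer*. Let $K^i$ be the unobservable subspace of $(A,C^i)$. For a set $S$ of sensors, put

$$V_j(S)=\mathcal X_j\cap\bigcap_{i\notin S}K^i,\qquad d_j(S)=\dim V_j(S).$$

**Definition 3.** The set $S$ is a *cut* of layer $j$ if $d_j(S)\ge1$.

Thus $V_j(S)$ is the invariant subspace about which only the sensors in $S$ can report. Every superset of a cut is a cut.

**Assumption 4.** All $p_i<1$, and $A$ has no eigenvalue of magnitude one.

This assumption is in force except in Lemma 7, Section 4.3 and their proofs.

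## 3 The coder and the state estimator

Each layer is coded separately, and the stable part of the state is estimated by zero. Fix a layer, and give it $b_i\ge1$ bits of each packet of sensor $i$. In this section we drop the index $j$, identify the layer with $\mathbb R^d$, and let $A$ and $x_t$ denote its block and its state.

Let $\Pi^i$ be the orthogonal projection of $\mathbb R^d$ with kernel $K^i\cap\mathcal X_j$. Stack these into a matrix $\Pi$, which is injective by detectability, and let $\Pi^\dagger$ be its pseudo-inverse. The subspace $K^i$ is invariant, so it splits along the layers. Hence a fixed linear combination of the last $n$ measurements of sensor $i$ equals $\Pi^ix_t$ plus a linear combination of the noises in those $n$ steps.

Choose $N\ge n$, and call the times $kN\le t<(k+1)N$ *block* $k$. At time $kN$, $k\geq1$, sensor $i$ rounds the above combination to a vector $u^i_k\in\mathbb Z^d$. During block $k$ it sends

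$$z^i_t=\Big\lfloor 2^{b_i}\,\mathrm{frac}\Big(\delta^i_t+\sum_{l=1}^k (g^{i}_{t-lN})^\top u^i_l\Big)\Big\rfloor. \tag{2}$$

The dithers $\delta_t^i$ and the entries of the weights $g^i_0,g^i_1,\dots$ are independent and uniform on $[0,1)$. They form the seed.

Stack the $u_k^i$ into $u_k\in\mathbb Z^{Id}$. Put $\Lambda=N\max_{0\le t\le N}\|A^t\|$, so that $\Lambda^{1/N}\to\rho$, and define the cost

$$c(u',u)=\big(1+\|u-\Pi\Pi^\dagger u\|\big)\big(1+\|u-\Pi A^N\Pi^\dagger u'\|/\Lambda\big). \tag{3}$$

At the end of block $k$, the estimator considers all integer sequences $\hat u_1,\dots,\hat u_k$ that would have produced the received packets. It picks one minimizing $\prod_lc(\hat u_{l-1},\hat u_l)$, where $\hat u_0=u_0=0$. A minimizer exists because the sublevel sets are finite. During block $k+1$ it outputs $\hat x_t=A^{t-kN}\Pi^\dagger\hat u_k$.

For a cut $S$, define the convex function

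$$\varphi_S(s)=\big(2+s\,d(S)\big)\log\rho+\sum_{i\in S}\log\big(q_i+p_i2^{-sb_i}\big),\qquad s\ge0. \tag{4}$$

**Proposition 5.** Suppose each cut $S$ has a number $s_S\in(0,1]$ with $\varphi_S(s_S)<0$, and that $s_S\ge s_{S'}$ whenever $S\subseteq S'$. Then, for $N$ large, the mean-square error in this layer is bounded.

*Proof.* See Appendix A. ∎

**Remark 6.** One extra bit removes the randomness. Suppose all $b_i\ge2$ and the hypothesis holds with $b_i-1$ in place of $b_i$. Then, with zero dither, almost every realization of the weights gives a deterministic scheme with bounded error. This is also shown in Appendix A.

## 4 Stability analysis

### 4.1 Necessary and sufficient condition for one magnitude

For a real vector $b\ge0$, define

$$\Phi_j(b)=\max_{S\text{ a cut of layer }j}\ \min_{s\ge0}\ \rho_j^{\,s\,d_j(S)}\prod_{i\in S}\big(q_i+p_i2^{-sb_i}\big), \tag{5}$$

and let $\mathcal B_j=\{b\ge0:\rho_j^2\Phi_j(b)\le1\}$.

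To obtain necessary conditions, we run the given coders over channels with arrival rates $\theta\in[0,1]^I$ instead of $p$. The cost of this change is

$$D(\theta)=\sum_i\Big(\theta_i\log\frac{\theta_i}{p_i}+(1-\theta_i)\log\frac{1-\theta_i}{q_i}\Big).$$

Since $Q>0$, we may write $w_t=\xi_t+\tilde w_t$ with independent Gaussian terms, where $\xi_t$ has i.i.d. entries of variance $\sigma^2>0$. Let $\mathcal P_a$ consist of the seed, $x_0$, all $\tilde w_t$, all $v^i_t$, and $\xi_0,\dots,\xi_{a-1}$. It determines every packet sent up to time $a$. For a subspace $U$, put

$$\xi^U_{a,\ell}=(\pi_U\xi_t)_{a\le t<a+\ell},\qquad Y_{a,\ell}=(\gamma^i_tz^i_t)_{i,\ a<t\le a+\ell}.$$

Let $\mathrm{Lim}$ be a Banach limit, that is, a positive, linear, shift-invariant extension of the limit to bounded sequences. Define

$$h(\theta,U)=\mathop{\mathrm{Lim}}_{\ell}\ \frac1\ell\ \mathop{\mathrm{Lim}}_a\ \mathbb H\big(Y_{a,\ell}\mid\mathcal P_a,\xi^U_{a,\ell},\gamma\big),$$

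where the arrival pattern $\gamma$ is drawn with rates $\theta$.

**Lemma 7.**

(i) The function $h$ is nondecreasing in $\theta$ and nonincreasing in $U$. Also, $0\le h(\theta,U)\le\theta^\top B$, and $h(c\theta,U)\ge c\,h(\theta,U)$ for $0\le c\le1$.

(ii) Suppose the coders admit an estimator with bounded mean-square error. Let $V\subseteq\mathcal X_j$ be invariant, and let $U\perp V$ be such that $(U+V)^\perp$ is invariant. If $D(\theta)<2\log\rho_j$, then

$$h(\theta,U)-h(\theta,U+V)\ge\dim V\cdot\log\rho_j. \tag{6}$$

*Proof.* See Appendix B. ∎

**Lemma 8.** A vector $b\ge0$ lies in $\mathcal B_j$ if and only if $\sum_{i\in S}\theta_ib_i\ge d_j(S)\log\rho_j$ for every cut $S$ and every $\theta$ with $D(\theta)<2\log\rho_j$. In particular, $\mathcal B_j$ is closed, convex and closed upwards. If the network is estimable, then $B\in\mathcal B_j$ for all $j$.

*Proof.* Put $e(\theta)=d_j(S)\log\rho_j-\sum_{i\in S}\theta_ib_i$. The Gibbs variational formula gives

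$$\varphi_S(s)=\max_\theta\,\big[2\log\rho_j-D(\theta)+s\,e(\theta)\big],$$

and $\varphi_S'(s)=e(\theta)$ at the maximizer. If $\varphi_S(s)\le0$ for some $s$, then $D(\theta)<2\log\rho_j$ forces $e(\theta)<0$.

Suppose instead that $\varphi_S>0$ everywhere. Since $\varphi_S(s)\to\infty$, it has a minimizer $s\ge0$. The corresponding $\theta$ has $e(\theta)\ge0$ and $s\,e(\theta)=0$, so $D(\theta)<2\log\rho_j$. Shrinking $\theta$ slightly keeps this inequality and gives $e(\theta)>0$. This proves the equivalence.

For the last claim, apply (6) with $V=V_j(S)$ and $U=V^\perp$. Given $\mathcal P_a$ and $\xi^U_{a,\ell}$, the state is known modulo $V$, so the packets of sensors outside $S$ are known. Hence $d_j(S)\log\rho_j\le h(\theta,U)\le\sum_{i\in S}\theta_iB_i$. ∎

**Theorem 9.** Let Assumption 4 hold, let $J=1$, and suppose that

$$\sum_i\frac{p_i}{q_i}\,B_i\,2^{-B_i}\le\log\rho_1. \tag{7}$$

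Then the network is estimable if $\rho_1^2\Phi_1(B)<1$, and it is not estimable if $\rho_1^2\Phi_1(B)>1$.

*Proof.* The second claim is in Lemma 8. For the first, we construct the numbers required by Proposition 5, with $b=B$.

For each cut $S$, the set $\{\varphi_S<0\}$ is a nonempty interval $(l_S,r_S)$ with $l_S>0$. We claim that $l_{S'}<r_S$ whenever $S\subseteq S'$. Suppose not, and take $s\in(l_S,r_S)$ and $s'\in(l_{S'},r_{S'})$. Then $s<s'$ and $\varphi_S(s')\ge0$. By (4), the difference $\varphi_{S'}-\varphi_S$ is convex and vanishes at $0$. It is negative at $s'$, hence also at $s$. So $\varphi_{S'}(s)<0$, which contradicts $s<l_{S'}$.

For small $\epsilon>0$, the numbers $s_S=\epsilon+\max_{S'\supseteq S}l_{S'}$ therefore lie in $(l_S,r_S)$, and they are nonincreasing in $S$. By (7), each $\varphi_S$ is nondecreasing on $[1,\infty)$. We may thus replace $s_S$ by $\min(s_S,1)$. ∎

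Condition (7) is mild. With 32-bit packets and loss rates of at least $10^{-3}$, each sensor contributes less than $10^{-5}$ to its left side.

### 4.2 Several magnitudes

Let $\mathcal B=\mathcal B_1+\dots+\mathcal B_J$ be the Minkowski sum, and let $R_j=\dim\mathcal X_j\cdot\log\rho_j$. Let $b_*$ be the least positive integer such that

$$b_*2^{-b_*}\sum_i p_i/q_i\le\log\rho_J.$$

It does not depend on the state dimension or on the packet lengths.

If $\rho_1^2\prod_iq_i<1$, then for each vector $\mu>0$ there is a unique $t_j(\mu)>0$ with

$$D\big(\min(t_j(\mu)\,\mu,\ p)\big)=2\log\rho_j .$$

Indeed, $D(\min(t\mu,p))$ is continuous and decreases strictly from $-\log\prod_iq_i$ until it reaches zero. This also shows that $t_1(\mu)<\dots<t_J(\mu)$.

**Theorem 10.** Let Assumption 4 hold.

(a) If $B-Jb_*\mathbf 1\in\mathcal B$, the network is estimable.

(b) Suppose every $(A,C^i)$ is detectable. If the network is estimable, then $B\in\mathcal B$. Moreover, $B\in\mathcal B$ if and only if $\rho_1^2\prod_iq_i<1$ and

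$$\mu^\top B\ge\sum_{j=1}^J\frac{R_j}{t_j(\mu)}\qquad\text{for all }\mu>0. \tag{8}$$

*Proof.* (a) Write $B-Jb_*\mathbf 1=\sum_jb^j$ with $b^j\in\mathcal B_j$. Give layer $j$ the allocation $b=\lfloor b^j\rfloor+b_*\mathbf 1$. Since $b>b^j$, we have $\rho_j^2\Phi_j(b)<1$. Since $b\ge b_*\mathbf 1$, the analogue of (7) holds. The proof of Theorem 9 now applies to each layer.

(b) The only cut is the set of all sensors. If the network is estimable, or if $B\in\mathcal B$, then $\mathcal B_1$ is nonempty, and (5) gives $\rho_1^2\prod_iq_i<1$. We assume this from now on. Fix $\mu>0$ and put $\theta(t)=\min(t\mu,p)$.

*Estimability implies (8).* Let $f_j(t)=h(\theta(t),\mathcal X_1+\dots+\mathcal X_j)/t$ for $0\le j\le J$. We have $\theta(ct)\ge c\,\theta(t)$ for $c\le1$. By Lemma 7(i), each $f_j$ is therefore nonincreasing, and $f_0\le\mu^\top B$. With $\tau_j=(1+\epsilon)t_j(\mu)$, inequality (6) gives

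$$f_{j-1}(\tau_j)\ge R_j/\tau_j+f_j(\tau_j).$$

Also $f_j(\tau_j)\ge f_j(\tau_{j+1})$ for $j<J$, and $f_J\ge0$. Chaining these inequalities and letting $\epsilon\to0$ yields (8).

*Condition (8) describes $\mathcal B$.* We first show that

$$\min_{b\in\mathcal B_j}\mu^\top b=R_j/t_j(\mu). \tag{9}$$

For $b\in\mathcal B_j$ and $t>t_j(\mu)$, Lemma 8 gives $t\mu^\top b\ge\theta(t)^\top b\ge R_j$. For the reverse inequality, put $\theta^*=\theta(t_j(\mu))$. Let $b\geq0$ be the multiple of $-\nabla D(\theta^*)$ with $\theta^{*\top}b=R_j$. By convexity of $D$ and Lemma 8, $b\in\mathcal B_j$. Since $b_i=0$ whenever $\theta_i^*=p_i$, we get $t_j(\mu)\,\mu^\top b=R_j$. This proves (9).

By (9), every $B\in\mathcal B$ satisfies (8). The set $\mathcal B$ is convex and closed upwards. It is also closed, being a sum of closed subsets of the nonnegative orthant. Any $B\notin\mathcal B$ is thus strictly separated from it by some $\mu\ge0$, and then also by $\mu+\epsilon\mathbf 1$ for small $\epsilon$. By (9), such a $B$ violates (8). ∎

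### 4.3 Undecidability of the general problem

We now drop Assumption 4. A linear information inequality with integer coefficients can be written as

$$\sum_{r=1}^m\mathbb H(X_{F_r})\le\sum_{r=1}^m\mathbb H(X_{G_r}), \tag{10}$$

where $F_r$ and $G_r$ are possibly empty subsets of a finite set $E$. It is *valid* if it holds for all finitely valued random variables $(X_e)_{e\in E}$. It is *balanced* if each $e$ lies in as many $F_r$ as $G_r$. We use three known facts.

- No algorithm decides whether a given inequality (10) is valid [15,16].
- An inequality $\sum_Uc_U\mathbb H(X_U)\ge0$ is valid if and only if all $\bar c_e=\sum_{U\ni e}c_U$ are nonnegative and the balanced inequality obtained by subtracting $\sum_e\bar c_e\,\mathbb H(X_e\mid X_{E\setminus\{e\}})$ is valid [22]. So validity is undecidable for balanced inequalities as well.
- The closure of the set of entropy vectors $(\mathbb H(X_U))_{U\subseteq E}$ is a convex cone [23].

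We first turn an arbitrarily small violation into a system of fixed thresholds.

**Lemma 11.** From a balanced inequality one can compute another balanced inequality (10), with nonempty sets whose union is $E$, and positive integers $\alpha_r,\beta_r$ with $\sum_r\alpha_r=\sum_r\beta_r$, such that the following holds. If the first inequality is valid, so is the second. Otherwise, some finitely valued random variables satisfy

$$\mathbb H(X_{F_r})>\alpha_r,\qquad\mathbb H(X_{G_r})<\beta_r,\qquad r=1,\dots,m. \tag{11}$$

*Proof.* See Appendix C. ∎

From these data we build a network. Put

$$M=1+\max_r\beta_r,\qquad I_2=4m(m+1),\qquad I_1=I_2+4m,$$

and, for $j=1,2$, put $n_j=I_j/2-1$ and $\rho_j=2^{n_j}$.

The matrix $A$ is diagonal, and $x_0$ and $w_t$ are standard Gaussian. A *fast unit* consists of $n_2$ coordinates with eigenvalue $\rho_1$. A *slow unit* consists of $n_1$ coordinates with eigenvalue $\rho_2$. Either kind generates $\nu=n_1n_2$ bits per step. The state comprises:

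- a group $\mathsf a_r$ of $M|G_r|-\beta_r$ fast units, for each $r$;
- a group $\mathsf b_e$ of $M$ slow units, for each $e\in E$;
- a group $\mathsf d_r$ of $\alpha_r$ slow units, for each $r$;
- one integrator, that is, a coordinate with eigenvalue $1$.

The sensors read coordinates without noise, as follows. The subscript $-r$ means all groups but the $r$-th.

| Type | Copies | Coordinates read | Arrival rate | Packet length |
|---|---|---|---|---|
| hub | $1$ | all | $1$ | $B_0=\nu M\lvert E\rvert$ |
| $F_r$ | $4(m+1)$ | $\mathsf a,\ \mathsf b_{F_r},\ \mathsf d_{-r}$ | $1/2$ | $2I_1^2\,n(n_1+1)$ |
| $G_r$ | $4$ | $\mathsf a_{-r},\ \mathsf b_{G_r}$ | $1/2$ | $2I_1^2\,n(n_1+1)$ |

There are $I_1$ lossy sensors, of which $I_2$ have an $F$-type. An outage that spares only the hub and one $F$-type is likely enough that the slow modes must be recovered during it. An outage that spares only the hub and one $G$-type matters for the fast modes alone, and the slow modes then act as interference. The hub must serve all these cases with the same packets.

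**Theorem 12.** This network is estimable if and only if the original balanced inequality is not valid. Hence, by [15,16], estimability is undecidable. This holds already for diagonal integer $A$ with two distinct unstable eigenvalues and one integrator, noise-free coordinate sensors, one lossless channel, and arrival rate $1/2$ on all other channels.

*Proof.* See Appendix D. ∎

## 5 Comparison of finite and real-valued packets

As all packet lengths grow, (5) decreases to

$$\Phi_j^\infty=\max_{S\text{ a cut of layer }j}\ \prod_{i\in S}q_i.$$

The complements of cuts correspond to the insufficient sets of [4], and $\max_j\rho_j^2\Phi_j^\infty<1$ is the limiting condition found there for real-valued packets. Under this condition each $\mathcal B_j$ is nonempty. By Theorem 10(a), finite packets then suffice.

The convergence is slow. Take a common length $B_i=\bar B$. The logarithm of the ratio between the term of $S$ in (5) and $\prod_{i\in S}q_i$ is

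$$\min_{s\ge0}\Big[s\,d_j(S)\log\rho_j+\sum_{i\in S}\log\Big(1+\frac{p_i}{q_i}2^{-s\bar B}\Big)\Big].$$

Choosing $s\bar B=\log\bar B$ bounds this above. Treating $s\bar B\le\frac12\log\bar B$ and its complement separately bounds it below. The result is

$$\Phi_j(\bar B\mathbf 1)/\Phi_j^\infty=1+\Theta(\log\bar B/\bar B).$$

By Lemma 8, no coding scheme avoids this penalty.

## 6 Example

Let $A=\mathrm{diag}(2,-2)$, $C^1=[1\ \ 0]$, $C^2=[0\ \ 1]$ and $C^3=[1\ \ 1]$. All channels have arrival rate $p$ and packet length $\bar B$. The cuts are $\{1,3\}$ and $\{2,3\}$, with $d_1(S)=1$, and $\{1,2,3\}$, with $d_1(S)=2$.

With real-valued packets the condition is $4(1-p)^2<1$. For the finite lengths below, the two-sensor cuts dominate, and the critical rate is the solution $p>\vartheta$ of

$$\vartheta\log\frac{\vartheta}{p}+(1-\vartheta)\log\frac{1-\vartheta}{1-p}=1,\qquad\vartheta=\frac1{2\bar B}.$$

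| Packet | 8 bits | 32 bits | real-valued |
|---|---|---|---|
| Critical arrival rate | 0.616 | 0.540 | 0.500 |

Condition (7) holds near these values. By Theorem 9 they are, to three decimals, the critical rates over all causal schemes.

## 7 Conclusion

We studied how packet length trades against channel reliability when several sensors transmit without acknowledgments. Under Assumption 4, we obtained a condition with a trivial gap for one unstable magnitude and packets satisfying (7). For individually detectable sensors and any number of magnitudes, we obtained the region within $Jb_*$ bits per packet. For unrestricted networks, the problem is at least as hard as deciding linear information inequalities. We do not know whether it remains so under Assumption 4. Exact thresholds for very short packets, and efficient decoding of (2), are also left open.

## Appendix A. Proofs of Proposition 5 and Remark 6

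Constants $C$ may change from line to line, but do not depend on $N$, $k$ or $m$. Put $\kappa=Id+1$. Let $\chi(S)=1$ if $S$ is a cut. For other nonempty sets put $\chi(S)=0$ and $s_S=1$. The numbers $s_S$ remain nonincreasing in $S$.

*Cost of the true sequence.* Write $u_k=\Pi x_{kN}+e_k$. By (3) and the choice of $\Lambda$,

$$c(u_{k-1},u_k)\le C\Big(1+\|e_{k-1}\|+\|e_k\|+\frac1N\sum_{t=(k-1)N}^{kN-1}\|w_t\|\Big)^2.$$

Bound the rounding errors by constants. The right side then depends only on the noises at times in $((k-2)N,kN]$, and on $x_0$ if $k=1$. Each of its moments is bounded uniformly in $N$ and $k$. These bounds are independent over even $k$, and also over odd $k$. By the Cauchy–Schwarz inequality, a product $W$ of $m$ consecutive true costs satisfies

$$\mathbb E\,W^{4+2\kappa}\le C^m. \tag{12}$$

*Counting.* Let $E_S=\{u\in\mathbb R^{Id}:u^i=0\text{ for }i\notin S\}$. It meets the range of $\Pi$ in $\Pi V(S)$, which has dimension $d(S)$. On $E_S$, the seminorms $\|u-\Pi\Pi^\dagger u\|$ and $\mathrm{dist}(u,\Pi V(S))$ have the same kernel, so they are equivalent.

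The points $u\in E_S$ with $c(u',u)\le r$ therefore lie within distance $Cr$ of $\Pi V(S)$, and inside a ball of radius $r\Lambda$. At most $Cr^{Id}\Lambda^{d(S)}$ of them are integer points. Summing over dyadic $r$ gives, for every $u'$,

$$\sum_{u\in E_S\cap\mathbb Z^{Id}}c(u',u)^{-\kappa}\le C\Lambda^{d(S)}. \tag{13}$$

For $u\in E_S$ we also have

$$1+\|u\|\le C\Lambda^{\chi(S)}c(u',u)(1+\|u'\|). \tag{14}$$

This follows from the second factor of (3) when $S$ is a cut, and from the first factor otherwise.

*Error events.* Suppose the sequence decoded after block $k$ first differs from the true one at index $k-m+1$. Renumber the last $m$ blocks as $1,\dots,m$. Put $\Delta_l=\hat u_l-u_l$, so that $\Delta_0=0$. Let $S_l$ be the set of sensors $i$ with $\Delta^i_{l'}\ne0$ for some $l'\le l$. Then $\emptyset\ne S_1\subseteq\dots\subseteq S_m$. There are at most $2^{Im}$ such chains. Fix one, call the corresponding event $\mathcal E$, and write $s_l=s_{S_l}$ and $s_{m+1}=0$.

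Let $W$ be the product of the true costs in these blocks. By minimality, the product of the decoded costs is at most $W$. The triangle inequality in (3) then gives $\prod_lc(\Delta_{l-1},\Delta_l)\le W^2$. By (14), on $\mathcal E$,

$$\|\Delta_m\|^2\le W^4\prod_{l=1}^mC\Lambda^{2\chi(S_l)}. \tag{15}$$

For $l\le m$, consider all integer prefixes $(\Delta_1,\dots,\Delta_l)$ that have chain $S_1,\dots,S_l$ and for which $u+\Delta$ reproduces the packets received in blocks $1,\dots,l$. Let $Z_l$ be the sum of $\prod_{l'\le l}c(\Delta_{l'-1},\Delta_{l'})^{-\kappa}$ over these prefixes. Since $c\ge1$, on $\mathcal E$ we have $W^{2\kappa}Z_l\ge1$ for every $l$. Hence

$$1_{\mathcal E}\le W^{2\kappa}\prod_{l=1}^mZ_l^{\,s_l-s_{l+1}}. \tag{16}$$

*Averaging over the seed.* Condition on the plant variables and the arrivals, and fix a prefix. Suppose sensor $i$ first differs in block $l_0$. From that block on, the difference between the two arguments of $\mathrm{frac}$ in (2) contains the term $(g^i_{t-l_0N})^\top\Delta^i_{l_0}$. Its weight does not occur in any earlier difference, and $\Delta^i_{l_0}$ is a nonzero integer vector. So the differences are independent and uniform modulo one.

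The dithers make the true arguments independent and uniform modulo one, and independent of the weights. Thus the packets agree independently, each with probability $2^{-b_i}$. Let $k^i_l$ be the number of packets received from sensor $i$ in block $l$. By (13), the conditional mean of $Z_l$ is at most $\prod_{l'\le l}\zeta_{l'}$, where

$$\zeta_l=C\Lambda^{d(S_l)}\prod_{i\in S_l}2^{-b_ik^i_l}.$$

The exponents in (16) are nonnegative and sum to $s_1\le1$. By Hölder's inequality, the conditional probability of $\mathcal E$ is at most $W^{2\kappa}\prod_l\zeta_l^{s_l}$.

Multiply by (15), average over the arrivals, and use (12). Summing over chains and over $m$ gives, in the original numbering,

$$\mathbb E\|\hat u_k-u_k\|^2\le\sum_{m\ge1}(C\epsilon_N)^m,\qquad\epsilon_N=\max_{S\ne\emptyset}\Lambda^{2\chi(S)+s_Sd(S)}\prod_{i\in S}\big(q_i+p_i2^{-s_Sb_i}\big)^N.$$

For a cut, the $N$-th root of the term in $\epsilon_N$ tends to $2^{\varphi_S(s_S)}<1$. For any other $S$, it is a constant below one. So $\epsilon_N\to0$, and the series converges for large $N$. Finally, during block $k+1$, the error $x_t-\hat x_t$ is a bounded linear function of $\hat u_k-u_k$, $e_k$ and fewer than $2N$ noise vectors. This proves Proposition 5.

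*Remark 6.* With zero dither, two packets can agree only if the difference of their arguments lies within $2^{-b_i}$ of an integer. This has probability $2^{1-b_i}$. Redefine $Z_l$ using this weaker condition. It then depends only on the weights and the arrivals in the window, and not on the position of the window. So (12), (15) and (16) bound the mean-square error, given the weights, by a series that does not depend on $k$. The calculation above, with $b_i-1$ in place of $b_i$, shows that this series has finite mean. It is therefore almost surely finite. ∎

## Appendix B. Proof of Lemma 7

All entropies below are conditioned on $\gamma$. Since there are no acknowledgments, the transmitted packets do not depend on $\gamma$.

(i) The bounds and the monotonicity are immediate. Rates $c\theta$ are obtained by keeping each received packet independently with probability $c$. List the received packets as $X_1,X_2,\dots$. By the chain rule, the conditional entropy of those kept is at least the sum of $\mathbb H(X_k\mid X_1,\dots,X_{k-1},\mathcal P_a,\xi^U_{a,\ell})$ over the kept indices. Averaging gives the last claim.

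(ii) Put $R=\dim V\cdot\log\rho_j$, and let $K$ bound the mean-square error. Fix $\epsilon\in(0,1)$ and $\ell$.

*The information arrives eventually.* Choose $\delta$ and $r$ with $D(\theta)<\delta<2\log r<2\log\rho_j$. From $\mathcal P_a$, compute the packets sent up to time $a$, and erase them afresh with the true loss rates. Append $Y_{a,T}$, which has rates $\theta$, and feed the result to the estimator. Call its output $\hat x$.

The likelihood ratio $L_T$ of this experiment to the true one depends only on the last $T$ arrival vectors, and $T^{-1}\log L_T\to D(\theta)$ in probability. By Markov's inequality in the true experiment,

$$\mathbb P\big(\|x_{a+T}-\hat x\|>r^T\big)\le\mathbb P\big(L_T>2^{\delta T}\big)+2^{\delta T}Kr^{-2T}.$$

This tends to zero as $T\to\infty$, uniformly in $a$. The components in layer $j$ satisfy

$$x_{a+\ell}=A_j^{-(T-\ell)}x_{a+T}-\sum_{k=1}^{T-\ell}A_j^{-k}w_{a+\ell+k-1}.$$

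The sum has uniformly bounded second moment, and $\|A_j^{-(T-\ell)}\|r^T\to0$. So, for some $T\ge\ell$ independent of $a$, we can locate $\pi_Vx_{a+\ell}$ in a ball with probability at least $1-\epsilon$. The radius depends on $\epsilon$, but not on $\ell$ or $a$.

Given $(\mathcal P_a,\xi^U_{a,\ell})$, the vector $\pi_Vx_{a+\ell}$ is the sum of $A^{\ell-1}\pi_V\xi_a$ and an independent term. Each ball of that radius thus has conditional probability at most $C_\epsilon2^{-\ell R}$. Fano's inequality gives

$$\mathbb I\big(\pi_Vx_{a+\ell};Y_{a,T}\mid\mathcal P_a,\xi^U_{a,\ell}\big)\ge(1-\epsilon)\ell R-C_\epsilon'.$$

Since $(U+V)^\perp$ is invariant, $\pi_Vx_{a+\ell}$ is a function of $\mathcal P_a$, $\xi^U_{a,\ell}$ and $\xi^V_{a,\ell}$. Write $\xi_{a,\ell}$ for $\xi^{\mathbb R^n}_{a,\ell}$. The chain rule yields

$$(1-\epsilon)\ell R-C'_\epsilon\le\mathbb I\big(\xi^V_{a,\ell};Y_{a,\ell}\mid\mathcal P_a,\xi^U_{a,\ell}\big)+\mathbb I\big(\xi_{a,\ell};Y_{a,T}\mid Y_{a,\ell},\mathcal P_a\big). \tag{17}$$

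*Little of it arrives late.* Let $G(T)=\mathrm{Lim}_a\,\mathbb H(Y_{a,T}\mid\mathcal P_a)$. Since $\mathcal P_{a+\ell}$ determines the packets up to time $a+\ell$, shift invariance gives

$$\mathop{\mathrm{Lim}}_a\,\mathbb I(\xi_{a,\ell};Y_{a,T}\mid\mathcal P_a)=G(T)-G(T-\ell),\qquad T\ge\ell.$$

The left side is nondecreasing in $T$. Taking $\ell=1$ shows that the increments of $G$ are nondecreasing. As $G(T)\le T\sum_iB_i$, they have a finite limit $g$. Hence $G(T)-G(T-\ell)\le\ell g$ and $G(\ell)=\ell g-o(\ell)$.

The Banach limit in $a$ of the last term of (17) equals $G(T)-G(T-\ell)-G(\ell)$. It is therefore $o(\ell)$, uniformly in $T$. Apply $\mathrm{Lim}_\ell\,\ell^{-1}\mathrm{Lim}_a$ to (17) and let $\epsilon\to0$ to obtain (6). ∎

## Appendix C. Proof of Lemma 11

We identify sets with tuples of variables, and write unions by juxtaposition. Let the given inequality be $\sum_{i\le k}\mathbb H(F^\circ_i)\le\sum_{i\le k}\mathbb H(G^\circ_i)$, with $k\ge1$.

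Adding one new variable to every set preserves balance. It also preserves validity, because the new inequality is the old one conditioned on that variable. We first add such a variable $K$.

Introduce further variables $O_i$ for $i\le k$, and $Z_j,P_j,Q_j$ for $j\le2k$. Put $Y_i=G_i^\circ$ and $Y_{k+i}=O_i$, and let $\tau=k+2$. Form these lists, each with $6k$ sets and with thresholds summing to $6k\tau$:

| Side | Sets | Threshold |
|---|---|---|
| left | $F_i^\circ O_i$, for $i\le k$ | $\tau$ |
| left | $Y_jP_jZ_jQ_j$, for $j\le2k$ | $2\tau-1$ |
| left | $Z_1\cdots Z_{2k}$ | $k\tau+2k$ |
| left | $\emptyset$, repeated $3k-1$ times | $0$ |
| right | $Y_jZ_j$, $Y_jP_j$ and $Z_jQ_j$, for $j\le2k$ | $\tau$ |

Counting occurrences shows that the lists are balanced. Finally, add one more variable $K^*$ to every set, add $1$ to every threshold, and discard unused variables.

Suppose the given inequality is valid. The inequality $\mathbb I(Y_j;Z_j)\le\mathbb I(Y_jP_j;Z_jQ_j)$ reads

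$$\mathbb H(Y_j)+\mathbb H(Z_j)+\mathbb H(Y_jP_jZ_jQ_j)\le\mathbb H(Y_jZ_j)+\mathbb H(Y_jP_j)+\mathbb H(Z_jQ_j).$$

Sum over $j$, and use $\sum_j\mathbb H(Z_j)\ge\mathbb H(Z_1\cdots Z_{2k})$ together with

$$\sum_j\mathbb H(Y_j)\ge\sum_i\big(\mathbb H(F_i^\circ)+\mathbb H(O_i)\big)\ge\sum_i\mathbb H(F^\circ_iO_i).$$

This shows that the new inequality is valid.

Now suppose the given inequality fails. Since (11) is an open condition, it suffices to satisfy it within the closed cone of entropy vectors. Scale a violating vector so that its total entropy is at most one, and let $\epsilon>0$ be the violation. Take a small $\eta>0$. Let $K_1,\dots,K_{2k}$ be fresh independent variables of entropy $1-3\eta$, and put $K=(K_1,\dots,K_k)$. Using further independent randomness:

- let $O_i$ be $K_{k+i}$, padded so that $\mathbb H(F_i^\circ O_i)=\tau+\eta$;
- let $Z_j$ be $K_j$, padded so that $\mathbb H(Y_jZ_j)=\tau-\eta$;
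- let $P_j$ and $Q_j$ be pure padding, with $\mathbb H(Y_jP_j)=\mathbb H(Z_jQ_j)=\tau-\eta$.

For small $\eta$, the required paddings are nonnegative. Indeed, $\mathbb H(F_i^\circ)$ and $\mathbb H(G_i^\circ)$ lie in $[1-3\eta,k+1]$, and so $1-3\eta\le\mathbb H(Y_j)\le\tau-\eta$. We obtain

$$\mathbb H(Y_jP_jZ_jQ_j)=2\tau-1+\eta,\qquad\mathbb H(Z_j)=\tau+1-4\eta-\mathbb H(Y_j).$$

The $Z_j$ are independent, and $\sum_j\mathbb H(Y_j)=k(\tau+\eta)-\epsilon$. Hence

$$\mathbb H(Z_1\cdots Z_{2k})=k\tau+2k+\epsilon-9k\eta.$$

Choose $\eta<\epsilon/(9k)$, and let $K^*$ be independent of the rest, with entropy $1+\eta/2$. Then (11) holds. ∎

## Appendix D. Proof of Theorem 12

### D.1 A valid inequality prevents estimation

Suppose (10) is valid and some scheme has mean-square error at most $K$. Identify sets of coordinates with the subspaces they span. Let $X_{a,\ell}$ be the hub's packets at times $a+1,\dots,a+\ell$. Let $h_0(U)$ be the value of $h$ when only the hub's packets arrive. If the hub has rate one and every other sensor with $\theta_i>0$ reads only coordinates in $U$, then $h(\theta,U)=h_0(U)$.

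*The integrator uses a positive rate.* Let $U^*$ contain all coordinates except the integrator. Put

$$G^*(\ell)=\mathop{\mathrm{Lim}}_a\,\mathbb H\big(X_{a,\ell}\mid\mathcal P_a,\xi^{U^*}_{a,\ell}\big).$$

Given the conditioning variables, the integrator at time $a+\ell$ is Gaussian with variance $\ell\sigma^2$, and only $X_{a,\ell}$ carries information about it. The Gaussian rate-distortion bound gives $G^*(\ell)\ge\frac12\log(\ell\sigma^2/K)$. So $G^*(\ell_0)\ge1$ for some $\ell_0$.

The function $G^*$ is superadditive: split a window in two, apply the chain rule, and condition the second part on $\mathcal P_{a+\ell}$ as well. Hence $\epsilon:=h_0(U^*)\ge1/\ell_0>0$.

*Two kinds of outage.* For $F\subseteq E$, put $f(F)=h_0(\mathsf a,\mathsf b_F)$. Give rate zero to all lossy sensors except those of type $F_r$, and leave the other rates unchanged. This costs

$$D(\theta)=I_1-4(m+1)=I_2-4<2\log\rho_2.$$

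Apply (6), with $U$ the coordinates read by type $F_r$ and $V$ the remaining slow coordinates. Then $U+V=U^*$, and

$$f(F_r)\ge h_0(U)\ge B_0-\nu M|F_r|+\nu\alpha_r+\epsilon. \tag{18}$$

Sparing type $G_r$ instead costs $I_1-4<2\log\rho_1$. Apply (6), with $U$ the coordinates read by that type and $V=\mathsf a_r$. Since $h_0(U)\le B_0$,

$$f(G_r)\le B_0-\nu M|G_r|+\nu\beta_r. \tag{19}$$

Balance gives $\sum_r|F_r|=\sum_r|G_r|$. So (18) and (19) imply $\sum_rf(F_r)>\sum_rf(G_r)$.

*Contradiction.* Fix $a$ and $\ell$, and put $\mathcal Z=(\mathcal P_a,\xi^{\mathsf a}_{a,\ell})$. Let $W_e$ be a finite quantization of $\xi^{\mathsf b_e}_{a,\ell}$. The $W_e$ and $\mathcal Z$ are independent, so

$$\mathbb H(X_{a,\ell}\mid W_F,\mathcal Z)=\mathbb H(X_{a,\ell}\mid\mathcal Z)-\sum_{e\in F}\mathbb H(W_e)+\mathbb H(W_F\mid X_{a,\ell},\mathcal Z).$$

The first two terms on the right contribute equally to the sums over the $F_r$ and over the $G_r$. The last term is an average of entropy vectors, so it satisfies (10). Thus the left side, as a function of $F$, satisfies (10).

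Refine the quantizations, using martingale convergence, and take the Banach limits. This gives $\sum_rf(F_r)\le\sum_rf(G_r)$, a contradiction.

### D.2 A violated inequality gives a stable scheme

Suppose (11) holds, with margin $4\eta>0$.

*A block code for the hub.* Represent each unit by $L$ bits, and let $(a,b,d)$ denote the strings of the groups $(\mathsf a,\mathsf b,\mathsf d)$. For large $L$, we construct a message of at most $(M|E|-\eta)L$ bits such that, for every $r$:

- together with $(a,b_{F_r},d_{-r})$, it determines $(a,b,d)$;
- together with $(a_{-r},b_{G_r})$, it determines $a$.

Let $\mathcal T$ be the jointly $\eta$-typical set of $L$ independent copies of $(X_e)$, with the conditional product law. For large $L$, each value of its $F_r$-projection has probability at most $2^{1-(\alpha_r+3\eta)L}$. Its $G_r$-projection has at most $2^{(\beta_r-3\eta)L}$ values. Every $e$ lies in some $G_r$, so its typical sequences can be labelled by $ML$ bits. We may thus regard $\mathcal T$ as a set of strings $b$.

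For each $a$, draw an independent uniform shift $\tau_a$. For each $(a,d)$, draw $\lceil2^{2\eta L}\rceil$ triples $(a,\tau_a\oplus t,d)$, with independent samples $t$ from $\mathcal T$. Call a drawn triple *bad* if, for some $r$, one of the following occurs:

- another drawn triple agrees with it in $(a,b_{F_r},d_{-r})$;
- its $b_{G_r}$ lies in the projection of $\tau_{a'}\oplus\mathcal T$, for some $a'\ne a$ with $a'_{-r}=a_{-r}$.

By the union bound, these have probabilities at most $4m2^{-\eta L}$ and $m2^{-3\eta L}$. So in some draw at least half of the triples are not bad. They are distinct, and form a set $\mathcal G$ of density at least $2^{(2\eta-M|E|)L-1}$.

Within $\mathcal G$, and within each of its translates, $(a,b_{F_r},d_{-r})$ determines the triple and $(a_{-r},b_{G_r})$ determines $a$. By another union bound, $O(L)\,2^{(M|E|-2\eta)L}$ random translates cover all triples with positive probability. Fix such a cover. The message is the index of a translate containing $(a,b,d)$.

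*Quantization.* We use [6, Theorem 1]. Let $X_{k+1}=\lambda X_k+Z_k-U_k$, with $\lambda\ge1$, Gaussian initial state and i.i.d. Gaussian noise. Then a causal quantizer with $\lfloor\lambda\rfloor+1$ symbols, and a controller that sees only those symbols, can keep $\mathbb EX_k^2$ bounded. Taking $X_k$ to be the error of the predictor $\hat X_{k+1}=\lambda\hat X_k+U_k$ turns this into an estimation scheme.

Apply it to each coordinate, sampled every $N$ steps. A coordinate in layer $j$ needs $Nn_j+1$ bits per block, and the integrator needs one. All sensors that read a coordinate compute the same symbols.

The hub sends one bit of each coordinate uncoded. It sends the rest through the block code, with $L=\nu N$. This takes at most $NB_0-\eta\nu N+n$ bits, which fits in $N$ packets when $N$ is large.

*The lossy sensors.* Each has at most $NR$ bits per block to report, where $R=n(n_1+1)$. Each of its packets is an independent uniformly random function of all its symbols so far. At the end of a block, define its *lag* as the least $k$ such that all symbol sequences consistent with its received packets agree outside the last $k$ blocks.

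Condition on the plant trajectory. At most $2^{kNR}$ sequences first differ from the true one in the $k$-th last block. Each agrees with each packet received since then with probability $2^{-\bar B}$, independently over packets, where $\bar B=2I_1^2R$. Use $\min(1,x)\le x^s$ with $s=1/(2I_1R)$, so that $s\bar B=I_1$. The probability that one of these sequences is consistent is at most

$$\Big(2^{sR}\,\frac{1+2^{-I_1}}2\Big)^{kN}\le2^{-(1-1/I_1)kN}.$$

Given the trajectory, the lags of different sensors are independent. The least lag among all $I_1$ lossy sensors is therefore at least $k$ with probability at most $C2^{-(I_1-1)kN}$. For the $I_2$ sensors of the $F$-types, the bound is $C2^{-(I_2-1)kN}$.

The hub's packets always give the symbols of the integrator. With the symbols of any one lossy sensor, they give the fast symbols. With those of any one $F$-type sensor, they give the slow symbols. Predicting layer $j$ from symbols that are $k$ blocks old has mean-square error at most $C\rho_j^{2kN}=C2^{(I_j-2)kN}$, where $C$ may now depend on $N$. The lag bounds hold for every trajectory, so the error in each layer is at most $C\sum_k2^{-kN}<\infty$. ∎
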